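# Beyond One Functional at a Time: An Equivalence Theorem for Infinite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner in an infinite-armed bandit draws arms whose means follow an unknown distribution $F$, and sees each mean only through noisy pulls. The cost of estimating a functional of $F$ has so far been determined for particular families of functionals. We reduce all functionals at once to a Gaussian problem. Suppose that $F$ has a density on $[0,1]$ that is bounded above and below and is Hölder of order $\alpha\ge1/2$. We prove that the infinite-armed bandit and a Gaussian multi-armed bandit, whose arms are the bins of a multiresolution histogram of $F$, simulate each other with a constant-factor change in budget. For $\alpha>1/2$ the same holds for their offline versions. The threshold $1/2$ is sharp: below it, simulating budget $T$ takes $\Theta(T^{(5+2\alpha)/(4+4\alpha)})$ pulls. We deduce that, above the threshold, choosing arms by their rank saves at most a factor of order $\log^2T$ on any problem. We also obtain tight offline and online rates for quantiles, the Benjamini–Hochberg threshold, the integrated squared density and the whole distribution.

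## 1 Introduction

An infinite-armed bandit (Berry et al., 1997) supplies arms whose mean rewards are drawn independently from an unknown distribution $F$. Each pull can go to a new arm or to an old one. Wang, Baharav, Han, Jiao and Tse (2022) used this model to study the estimation of a functional $g(F)$. The same choice between measuring more units and measuring them more precisely arises in single-cell sequencing (Zhang et al., 2020) and in Monte Carlo multiple testing (Zhang et al., 2019).

Wang et al. treated the mean, median, maximum and trimmed mean. They left open functionals of other forms, such as the Benjamini–Hochberg (BH) threshold. Three general questions lie behind these examples. What determines the sample complexity of an arbitrary functional? When does online sampling help? How much is lost by lower bounds based on Wasserstein distance?

We answer these questions for the class of densities used in the classical theory of equivalence of experiments. Form histograms of $F$ at all dyadic resolutions, with triangular bins. Regard each bin as an arm with unit Gaussian noise whose mean is the mass of the bin. We call this the *histogram bandit*. Its arms are labelled, its means are linear in $F$, and it has no latent variables.

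Our main result, Theorem 1, says that an algorithm for either model can be run in the other at a constant multiple of its budget. The simulation does not depend on the functional, on the loss, or on further constraints imposed on $F$. It also identifies what adaptivity provides. An online learner can choose any bin, while an offline learner can choose only how to divide its budget among resolutions. Table 1 lists some consequences.

| Target | Offline complexity | Online complexity | Comments |
|---|---|---|---|
| Trimmed mean | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ | Fixed trimming level |
| Quantile, BH threshold | $\Theta(\varepsilon^{-2-\frac1{1+\alpha}})$ | $\Theta(\varepsilon^{-2}\log^2\frac1\varepsilon)$ | Transversal crossing |
| $\int f^2$ | $\Theta(\varepsilon^{-1-\frac5{4\alpha}})$ | $\Theta(\varepsilon^{-1-\frac1\alpha})$ | For $\alpha<1$ |
| $F$ in Wasserstein-1 distance | $\Theta(\varepsilon^{-2-\frac1{1+\alpha}})$ | $\Theta(\varepsilon^{-2-\frac1{1+\alpha}})$ | Adaptivity does not help |

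*Table 1: Pulls needed for accuracy $\varepsilon$ when the density $f$ has smoothness $\alpha\in(1/2,1]$. Offline algorithms may pull different arms different numbers of times. Section 4.3 gives the definitions.*

The table also corrects two earlier bounds. Wang et al. state online lower bounds of order nearly $\varepsilon^{-2.5}$ for the median and the trimmed mean. After an affine map, their hard pairs belong to our class with $\alpha=1$, where these bounds fail. Their proof charges divergence $O(\varepsilon^{3/2})$ to each heavily pulled arm. An online learner can select these arms for lying near the perturbation, and each then carries divergence of order $\varepsilon$.

Section 2 defines the models and states the main theorem. Section 3 gives the algorithms. Section 4 gives the converse simulation and its consequences, and Section 5 shows that the smoothness threshold is sharp. Section 6 concludes, and the appendices contain the proofs.

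### 1.1 Related works

Much of the literature on infinite-armed bandits seeks a good arm; see Gong and Sellke (2023). Tian et al. (2017) and Vinayak et al. (2019) learn $F$ from equally many samples per arm. Lee and Valiant (2021) find the adaptive complexity of estimating the fraction of positive coins under a gap assumption.

The same sampling model is called nested simulation in numerical analysis. There, Giles and Haji-Ali (2019) use multilevel Monte Carlo to estimate tail probabilities at cost $O(\varepsilon^{-5/2})$ without adaptivity and $O(\varepsilon^{-2}\log^2\frac1\varepsilon)$ with it. They also treat quantiles, and estimate expected shortfall at cost $O(\varepsilon^{-2})$. The upper bounds for quantiles and trimmed means at $\alpha=1$ are therefore essentially theirs. Nguyen (2026), building on Dewasurendra (2026a,b), obtains sharp rates for certain convex penalties without density assumptions, using multiscale alternatives. Each of these works concerns a given family of targets, whereas we compare whole experiments.

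That point of view comes from Brown and Low (1996) and Nussbaum (1996), who proved that regression and density estimation are asymptotically equivalent to white noise above smoothness $1/2$. We allow a constant factor in the budget, and our experiments are sequentially designed.

We use the Bernoulli factories of Nacu and Peres (2005) and the Poisson acceptance device of Beskos et al. (2006). Ben-David and Blais (2020) serve many weak queries from one stronger query, as our online algorithm does. The task used in Section 5 is adapted from Gavinsky et al. (2019).

## 2 Problem formulation

The arm means $X_1,X_2,\dots$ are independent with distribution function $F$. A pull of arm $i$ returns $X_i$ plus fresh $\mathcal N(0,1)$ noise. An *online* algorithm chooses its pulls adaptively. An *offline* algorithm fixes the numbers of pulls $m_1,\dots,m_n$ in advance; unlike Wang et al., we do not require them to be equal. We write $\mathsf B_{\rm on}(T)$ and $\mathsf B_{\rm off}(T)$ for these models with at most $T$ pulls.

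**Assumption 1.** Fix $L\ge2$ and $\alpha\in[0,1]$. The distribution $F$ is supported on $[0,1]$, where its density satisfies
$$1/L\le f\le L,\qquad |f(x)-f(y)|\le L|x-y|^\alpha .$$

Call this class $\mathcal F_\alpha$, and put $s=1+\alpha$. The class $\mathcal F_0$ imposes no smoothness.

**Definition 1 (Histogram bandit).** A *bin* of level $j\ge0$ is a pair $v=(j,k)$ with $0\le k\le2^j$. Its center, shape and mass are
$$x_v=k2^{-j},\qquad \Lambda_v(x)=(1-2^j|x-x_v|)_+,\qquad \theta_v=\int\Lambda_v\,dF .$$
In each of finitely many rounds, the learner chooses durations $t_v\ge0$, pays $\sum_vt_v$, and observes independent variables $Y_v\sim\mathcal N(t_v\theta_v,t_v)$. We write $\mathsf H_{\rm on}(T)$ for this model with total cost at most $T$. In $\mathsf H_{\rm off}(T)$ there is one round, and $t_{jk}=t_j$ depends only on the level.

Duration one on a single bin is an ordinary Gaussian pull. We will use three elementary facts. First, let $\bar F_{jk}$ be the average of $F$ over $[k2^{-j},(k+1)2^{-j}]$. Integration by parts gives
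$$\theta_{jk}=\bar F_{jk}-\bar F_{j,k-1}.\tag{1}$$
Second, if $\phi=\sum_vc_v\Lambda_v$ on $[0,1]$, then the durations $t_v=\|c\|_1|c_v|$ give
$$\sum_{v:\,c_v\neq0} c_vY_v/t_v\sim\mathcal N\Big(\int\phi\,dF,\ 1\Big)\quad\text{at cost }\|c\|_1^2.\tag{2}$$
Third, let $t_v$ be the total duration spent on $v$. By the chain rule, the transcripts under two mean vectors satisfy
$$D_{\rm KL}(P_\theta\|P_{\theta'})=\tfrac12\,\mathbb E_\theta\sum_vt_v(\theta_v-\theta'_v)^2.\tag{3}$$

**Definition 2 (Simulation).** We write $\mathsf M\succeq_\eta\mathsf M'$ on a class $\mathcal F$ if, for every algorithm in $\mathsf M'$, some randomized algorithm in $\mathsf M$ reproduces its output law within total variation $\eta$ under every $F\in\mathcal F$.

Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $L$, $\alpha$ and $\eta$.

**Theorem 1 (Equivalence).** Let $\eta\in(0,1)$ and $\gamma=\max\{1,\frac{5+2\alpha}{4+4\alpha}\}$. The following hold on $\mathcal F_\alpha$ for $T\ge2$.

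(a) $\mathsf H_{\rm on}(CT)\succeq_\eta\mathsf B_{\rm on}(T)$ and $\mathsf B_{\rm on}(CT^\gamma)\succeq_\eta\mathsf H_{\rm on}(T)$. Here $\gamma=1$ exactly when $\alpha\ge1/2$.

(b) If $\alpha>1/2$, then $\mathsf H_{\rm off}(CT)\succeq_\eta\mathsf B_{\rm off}(T)$ and $\mathsf B_{\rm off}(CT)\succeq_\eta\mathsf H_{\rm off}(T)$.

(c) If $\alpha<1/2$ and $T$ is large, then even $\mathsf B_{\rm on}(N)\succeq_{0.1}\mathsf H_{\rm off}(T)$ requires $N\ge cT^\gamma$.

The theorem combines Propositions 1–4 below. Define the *sample complexity* of $g$ over a class $\mathcal G$ as the infimum of budgets $T\ge2$ at which some algorithm has $\mathbb P_F(|\hat g-g(F)|>\varepsilon)\le0.1$ for all $F\in\mathcal G$.

**Corollary 1.** For every $\mathcal G\subseteq\mathcal F_{1/2}$, every $g:\mathcal G\to\mathbb R$ and every $\varepsilon>0$, the online sample complexities in the two bandits agree within a factor depending only on $L$. For $\mathcal G\subseteq\mathcal F_\alpha$ with $\alpha>1/2$, the offline sample complexities agree within a factor depending only on $L$ and $\alpha$.

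To see this, simulate with $\eta=0.1$ and take the median of five runs. The functional need not be linear or continuous, and the class need not be convex.

## 3 Offline and online algorithms

We first simulate the histogram bandit with pulls. Gaussian rewards give access to $f_\sigma=f*\mathcal N(0,\sigma^2)$, where $f$ is extended by zero. We therefore express the bins through $f_\sigma$.

For $l\ge0$, $h=2^{-l}$ and $y\in h\mathbb Z\cap[-1,2]$, define two *probes* of level $l$ centered at $y$. Their means are
$$A_l(y)=\int\Big(1-\frac{|z-y|}h\Big)_+f_h(z)\,dz,\qquad B_l(y)=\frac8{3h}\int_{h/2}^h\sigma f_\sigma(y)\,d\sigma .$$
The mean of a probe $\pi$ thus has the form
$$\mu_\pi=h\beta_\pi,\qquad \beta_\pi=\mathbb E f_\varsigma(\Upsilon)\in[0,L],\tag{4}$$
where $(\Upsilon,\varsigma)$ has a known law with $|\Upsilon-y|\le h$ and $\varsigma\in[h/2,h]$. The *probe bandit* is Definition 1 with probes in place of bins.

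**Lemma 1.** The probe bandit with budget $CT$ simulates the histogram bandit with budget $T$ exactly, both online and offline.

Smoothness lets us discard fine levels.

**Lemma 2 (Coarsening).** Fix $J\ge0$ and consider either the histogram bandit or the probe bandit. Each arm $\pi$ of level $l>J$ has a substitute $\pi^*$ of level $J$ and a known weight $0<b_\pi\le C2^{J-l}$ such that their means satisfy
$$|\mu_\pi-b_\pi\mu_{\pi^*}|\le C2^{-l-J\alpha}\quad\text{on }\mathcal F_\alpha .$$
The sum of $b_\pi^2$ over the level-$l$ arms with a given substitute is at most $C2^{J-l}$.

To *coarsen* an algorithm, we replace duration $t$ on $\pi$ by duration $b_\pi^2t$ on $\pi^*$ and divide the answer by $b_\pi$. The cost grows by at most a constant factor. By the last assertion of Lemma 2, an offline design is still served by an offline design of comparable cost. By (3), coarsening an algorithm of budget $CT$ creates divergence at most $CT4^{-Js}$. Pinsker's inequality makes the total variation error at most $\eta$ for a choice of $J$ with
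$$2^J\asymp T^{1/(2s)}.\tag{5}$$

Pulls will produce Poisson counts, which we convert exactly into Gaussian observations. Call a random count $N$ *light* if $\mathbb P(N>n)\le Ce^{-n/C}$ for all $n$.

**Lemma 3.** Let $\pi$ be a probe of level $l$. An observation of $\pi$ of duration $t$ can be generated exactly from independent $\mathrm{Poisson}(\beta_\pi)$ counts. The expected number of counts used is at most $C(4^{-l}t+2^{-l}\sqrt t)$. The number used is a sum of $\lceil4L^24^{-l}t\rceil$ independent light variables.

### 3.1 Offline algorithm

At level $l$, the offline algorithm pulls each of a group of arms $16\cdot4^l$ times. It assigns each arm at random to at most one probe, according to its empirical mean. Then $O(8^l)$ pulls give one count for every probe of that level.

**Proposition 1.** If $\alpha>1/2$, then $\mathsf B_{\rm off}(CT)\succeq_\eta\mathsf H_{\rm off}(T)$ on $\mathcal F_\alpha$.

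### 3.2 Online algorithm

An online algorithm can obtain a count for a single probe by eliminating distant arms early. Elimination is also used by Wang et al. We randomize it so that the survival probability is exactly a Gaussian function of the arm's mean. This avoids both bias and logarithmic losses.

**Lemma 4.** For a probe $\pi$ of level $l$, one $\mathrm{Poisson}(\beta_\pi)$ count can be generated exactly with at most $C4^l$ pulls in expectation.

> **Algorithm 1 (Online simulation).** The input is an algorithm $\mathcal A$ for $\mathsf H_{\rm on}(T)$.
>
> 1. Choose $J$ as in (5). For each probe $\pi$ of level at most $J$, store a Brownian path with drift $\mu_\pi$, initially of length zero.
> 2. Translate each request of $\mathcal A$ into requests for these probes, using Lemmas 1 and 2.
> 3. While a stored path is too short, extend it to the next of the lengths $1,2,4,\dots$. Generate the new increment by Lemmas 3 and 4, and fill it in with a Brownian bridge.
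> 4. Answer each request from unread parts of the paths. Return the output of $\mathcal A$.

**Proposition 2.** Algorithm 1 uses at most $C(T+\sqrt{T8^J})$ pulls in expectation. Hence $\mathsf B_{\rm on}(CT^\gamma)\succeq_\eta\mathsf H_{\rm on}(T)$ on $\mathcal F_\alpha$.

The online upper bounds also hold for arbitrary unknown reward distributions on $[0,1]$. One such reward gives a coin of bias $X_i$, and Lemma 8 turns $O(1)$ coins, in expectation, into a $\mathcal N(X_i,1)$ reward.

## 4 Lower bounds via rejection sampling

### 4.1 General lower bounds

We now generate rewards from the histogram bandit, without ever generating an arm's mean. Let $P_0$ be the law of one arm's rewards when $F$ is uniform. For a reward sequence $\mathbf y=(y_1,\dots,y_m)$ with average $\bar y$, let
$$\psi_{\mathbf y}(x)\propto e^{-m(x-\bar y)^2/2},\qquad x\in[0,1],$$
be the posterior density under the uniform prior. By Bayes' formula, the law of $\mathbf y$ under $F$ has density
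$$r_F(\mathbf y)=\int_0^1\psi_{\mathbf y}f\in[1/L,L]\tag{6}$$
with respect to $P_0$. This ratio is linear in $F$, so we can observe it by (2) and use it for rejection sampling. The cost is governed by
$$\lambda(\mathbf y)=\sqrt m+m\operatorname{dist}(\bar y,[0,1]).$$

**Lemma 5.** We have $\int_0^1|\psi_{\mathbf y}''|\le C\lambda(\mathbf y)^2$. Moreover, $\psi_{\mathbf y}=\sum_vc_v\Lambda_v$ on $[0,1]$ with $\|c\|_1\le C\lambda(\mathbf y)$.

We keep a *buffer* of rewards for each arm. When the algorithm needs a reward beyond the buffer, we extend the buffer to the next of the lengths $1,2,4,\dots$.

**Lemma 6.** For any online algorithm with $T$ pulls and any $F$ on $[0,1]$, we have $\mathbb E_F\sum\lambda(\mathbf y)^2\le56T$. The sum is over the buffers produced by all extensions.

**Proposition 3.** On $\mathcal F_0$, the histogram bandit simulates $\mathsf B_{\rm on}(T)$ exactly at expected cost at most $CT$. Hence $\mathsf H_{\rm on}(CT)\succeq_\eta\mathsf B_{\rm on}(T)$. If $\alpha>1/2$, then also $\mathsf H_{\rm off}(CT)\succeq_\eta\mathsf B_{\rm off}(T)$ on $\mathcal F_\alpha$.

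### 4.2 Comparison with Wasserstein lower bounds

Wang et al. show that distinguishing $F$ from $G$ takes $\Omega(\mathcal W_2^{-2})$ offline pulls and $\Omega(\mathcal W_\infty^{-2})$ online pulls. Theorem 1 identifies the distances that are tight.

**Corollary 2.** Let $F\ne G$ belong to $\mathcal F_\alpha$ with $\alpha>1/2$, and put $\Delta_v=\theta_v(F)-\theta_v(G)$. The numbers of pulls needed to distinguish them are
$$\Theta\Big(\big(\sup_j2^{-j}\textstyle\sum_k\Delta_{jk}^2\big)^{-1}\Big)\ \text{offline},\qquad \Theta\Big(\big(\sup_v\Delta_v^2\big)^{-1}\Big)\ \text{online}.$$

The lower bounds follow from (3). For the upper bounds, spend the budget on a nearly best level or bin and use the likelihood ratio test.

The comparison extends to all decision problems. In the *ranked bandit* $\mathsf R(T)$, the learner makes $T$ adaptive queries $u\in[0,1]$ and observes $F^{-1}(u)+\mathcal N(0,1)$. Writing $X_i=F^{-1}(U_i)$ with uniform $U_i$ shows that $\mathsf R(T)\succeq_0\mathsf B_{\rm on}(T)$. Since $\mathcal W_\infty(F,G)=\|F^{-1}-G^{-1}\|_\infty$, the online Wasserstein bound is the two-point bound in $\mathsf R(T)$. In the *white noise model* $\mathsf W(T)$, one observes $dY=F(x)\,dx+T^{-1/2}dW$ on $[0,1]$.

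**Theorem 2.** The following hold on $\mathcal F_\alpha$ for $T\ge2$.

(a) If $\alpha>1/2$, then $\mathsf W(CT)\succeq_\eta\mathsf B_{\rm off}(T)$ and $\mathsf B_{\rm off}(CT\log T)\succeq_\eta\mathsf W(T)$.

(b) If $\alpha\ge1/2$, then $\mathsf B_{\rm on}(CT\log^2T)\succeq_\eta\mathsf R(T)$. For $\eta\le0.1$, the order $T\log^2T$ cannot be reduced.

### 4.3 Bounds for specific functionals

The trimmed mean is $(1-2p)^{-1}\int_p^{1-p}F^{-1}$, for a fixed $p\in(0,1/2)$.

Quantiles and BH thresholds are *crossing functionals*. Fix an affine function $\ell$ with slope $\ell'$ and a closed interval $I\subseteq[0,1]$. Consider those $F\in\mathcal F_\alpha$ for which $|f-\ell'|\ge1/L$ on $I$ and $F(x)=\ell(x)$ has a solution $g(F)\in I$. We assume that some $F_0$ meets all these conditions with $L/2$ in place of $L$, and that $g(F_0)$ is interior to $I$. A constant $\ell$ gives a quantile. The choice $\ell(x)=x/q$ and $I=[x_0,1]$ with $x_0>0$ gives the population BH threshold at level $q$.

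**Theorem 3.** For $\alpha\in(1/2,1]$, the rates in Table 1 hold as $\varepsilon\to0$. The class is the one just described for crossing functionals, and $\mathcal F_\alpha$ otherwise. Constants may also depend on $p,\ell,I$ and $F_0$.

## 5 A thresholding phenomenon in the smoothness

A histogram learner can obtain correlation $a$ with a hidden sign at a cost proportional to $a^2$. An infinite-armed learner must resolve an arm before it sees a fine feature of $F$. For small $a$, its cost is therefore proportional to $a$. This is the source of the square root in Lemma 3. Below smoothness $1/2$, there are enough fine features for this term to dominate.

**Proposition 4.** Let $\alpha<1/2$ and let $T$ be large. If $\mathsf B_{\rm on}(N)\succeq_{0.1}\mathsf H_{\rm off}(T)$ or $\mathsf B_{\rm on}(N)\succeq_{0.1}\mathsf R(T)$ on $\mathcal F_\alpha$, then $N\ge cT^{(5+2\alpha)/(4+4\alpha)}$.

This matches Proposition 2 up to a constant. In particular, with no smoothness the cost of simulating the histogram bandit is $\Theta(T^{5/4})$.

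## 6 Conclusion

For densities bounded above and below, with smoothness at least $1/2$, every online estimation problem in an infinite-armed bandit has the complexity of the same problem in a labelled Gaussian bandit. Below that smoothness, we determined the order of the cost of the reduction.

The results assume a known support and a fixed confidence level. They do not cover atoms or vanishing densities, and so say nothing about the maximum. Offline equivalence at $\alpha=1/2$ remains open. Finally, Proposition 4 uses a task with a long output, so Corollary 1 may hold below $1/2$. In query complexity, the analogous gap is at most logarithmic for Boolean outputs (Pednekar and Podder, 2026).

## A Auxiliary results

We use the following conventions throughout.

- A fixed number of errors of size $\eta$ is absorbed by rescaling $\eta$.
- An expected cost $M$ becomes a budget $M/\eta$ by aborting, at total variation cost $\eta$.
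- An observation $\mathcal N(t\mu,t)$ extends, by an independent Brownian bridge, to a Brownian path with drift $\mu$. The path answers any adaptive requests of total duration at most $t$.
- A light number of calls, each using a conditionally light number of samples, uses a light number of samples in total. Indeed, the total exceeds $n$ only if there are more than $cn$ calls or the first $cn$ calls use more than $n$ samples. For small $c$, both events have exponentially small probability.

A *$p$-coin* is a Bernoulli variable with mean $p$.

**Lemma 7 (Nacu and Peres, 2005).** Let $I\subset(0,1)$ be a closed interval and let $G:I\to(0,1)$ be real analytic. Some algorithm turns independent $p$-coins, for unknown $p\in I$, into an exact $G(p)$-coin. The number of flips has an exponential tail, uniformly on $I$.

**Lemma 8.** For $a\in(0,1]$, some algorithm turns independent $p$-coins, for unknown $p\in[0,1]$, into an exact $\mathcal N(ap,1)$ variable. The number of flips is light and has mean at most $Ca$.

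*Proof.* Let $\varphi$ be the standard normal density. Propose $z$ with density proportional to $\varphi(z)e^{az_+}$, and accept it with probability
$$e^{-az_+(1-p)}\,e^{-az_-p}\,e^{-a^2p^2/2}.$$
Each factor has the form $e^{-\nu q}$ with $q\in\{1-p,p,p^2\}$. This is the probability that a $\mathrm{Poisson}(\nu)$ number of $q$-coins all fail, so the test can be carried out.

The accepted value has density proportional to $\varphi(z)e^{apz-a^2p^2/2}=\varphi(z-ap)$. The acceptance probability is $(\int\varphi(z)e^{az_+}dz)^{-1}\ge1/3$. Given $z$, a proposal uses $a|z|+a^2$ flips on average. Its number of flips has a uniformly bounded exponential moment, because $z$ has Gaussian tails. Both claims follow. ∎

Finally, successive piecewise linear interpolation gives the Faber–Schauder expansion. For continuous $\phi$ on $[0,1]$ and any $j_0\ge0$,
$$\phi=\sum_k\phi(x_{j_0k})\Lambda_{j_0k}+\sum_{j>j_0}\sum_{k\text{ odd}}d_{jk}\Lambda_{jk},\qquad d_{jk}=\phi(x_{jk})-\frac{\phi(x_{j,k-1})+\phi(x_{j,k+1})}2.\tag{7}$$
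If $\phi\in C^2$, then $d_{jk}=-2^{-j-1}\int\Lambda_{jk}\phi''$.

## B Proofs in Section 3

### B.1 Proof of Lemma 1

Let $v=(j,k)$ and $h=2^{-j}$. We have $\partial_\sigma f_\sigma=\sigma f_\sigma''$ and $\Lambda_v''=(\delta_{x_v-h}-2\delta_{x_v}+\delta_{x_v+h})/h$. Integrate $\partial_\sigma\int\Lambda_vf_\sigma$ over $\sigma\in(0,h)$ and split the range into dyadic intervals. This gives
$$\theta_v=A_j(x_v)-\frac38\sum_{l\ge j}2^{j-l}\big[B_l(x_v-h)-2B_l(x_v)+B_l(x_v+h)\big].$$
Write this as $\theta_v=\sum_\pi b_{v\pi}\mu_\pi$. Then $|b_{v\pi}|\le2^{j-l}$ for $\pi$ of level $l\ge j$, and $\sum_\pi|b_{v\pi}|^{1/2}\le D$ for an absolute constant $D$.

To serve duration $t_v$, observe each probe for duration $Dt_v|b_{v\pi}|^{3/2}$. The resulting linear estimate of $\theta_v$ is unbiased and Gaussian, with variance
$$\sum_\pi|b_{v\pi}|^{1/2}/(Dt_v)\le1/t_v.$$
Add independent noise to make the variance exactly $1/t_v$. Different bins use independent observations. The cost is at most $D^2t_v$.

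A probe of level $l$ is used by at most three bins of each level $j\le l$. In an offline design, its total duration is therefore at most $3D\sum_{j\le l}t_j2^{3(j-l)/2}$. There are $O(2^l)$ such probes. Giving all of them this duration, for every $l$, costs $O(\sum_j2^jt_j)=O(T)$. ∎

### B.2 Proof of Lemma 2

The mean of a level-$l$ arm centered at $y$ is $\int_0^1\phi f$ for a known function $\phi\ge0$. For bins this is immediate, and for probes it follows from (4). In both cases,
$$\int_{\mathbb R}\phi=2^{-l},\qquad\int_{\mathbb R}|x-y|\phi(x)\,dx\le2\cdot4^{-l}.$$
Let $y^*$ be a point of $2^{-J}\mathbb Z\cap[0,1]$ closest to $y$. Take the substitute to be the level-$J$ bin at $y^*$, or the probe $A_J(y^*)$. Its function $\phi^*$ satisfies $\int_0^1\phi^*\ge c2^{-J}$, because $[0,1]$ contains an interval of length $1/2$ on one side of $y^*$. Put $b_\pi=\int_0^1\phi/\int_0^1\phi^*\le C2^{J-l}$.

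For $x\in[0,1]$ we have $|x-y^*|\le|x-y|+2^{-J}$. Assumption 1 and Jensen's inequality give
$$\Big|\int_0^1\phi f-f(y^*)\int_0^1\phi\Big|\le C2^{-l-J\alpha}.$$
The same holds for $\phi^*$ with $l=J$. Multiplying that bound by $b_\pi$ and subtracting proves the first claim.

At most $2^{l-J}+1$ centers in $[0,1]$ share a given $y^*$. They contribute at most $C2^{J-l}$ to $\sum b_\pi^2$. A center at distance $i2^{-l}$ outside $[0,1]$ has $b_\pi\le C2^{J-l}/i$, by Markov's inequality. These centers contribute at most $C4^{J-l}$. ∎

### B.3 Proof of Lemma 3

Write $\beta=\beta_\pi$. A Poisson count and a fair coin give a $q$-coin with $q=e^{-\beta}/2\in[e^{-L}/2,1/2]$. Apply Lemma 7 with $G(q)=\frac14-\frac{\log(2q)}{2L}$ to obtain a $p$-coin with $p=\frac14+\frac\beta{2L}$.

Put $a=2L2^{-l}\sqrt t$. If $a\le1$, Lemma 8 gives a $\mathcal N(ap,1)$ variable from $O(a)$ counts in expectation. Subtracting $a/4$ and multiplying by $\sqrt t$ gives $\mathcal N(t\mu_\pi,t)$. If $a>1$, split $t$ into $\lceil a^2\rceil$ equal parts and add the results. ∎

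### B.4 Proof of Proposition 1

Apply Lemma 1 and coarsen. It remains to observe every probe of level $l\le J$ for a fixed duration $t_l$, where $\sum_l2^lt_l\le CT$. By Lemma 3, Chernoff's inequality and a union bound over the $O(2^J)$ probes,
$$n_l=\lceil C(4^{-l}t_l+\log T)\rceil$$
counts per probe suffice with probability at least $1-\eta$.

Fix $l$ and let $h=2^{-l}$. The average $\bar Y$ of $16\cdot4^l$ pulls of a new arm has density $f_{h/4}$. Let $\kappa_\pi$ be the density of $\Upsilon+(\varsigma^2-h^2/16)^{1/2}Z$, with $Z$ an independent standard normal. By (4), $\beta_\pi=\mathbb E\kappa_\pi(\bar Y)$.

For each of the two types of probe, the $\kappa_\pi$ are translates along $h\mathbb Z$ of a mixture of Gaussians with standard deviations at least $h/4$. Hence $\sum_\pi\kappa_\pi\le C_0/h$. Assign the arm to $\pi$ with probability $h\kappa_\pi(\bar Y)/C_0$, and discard it with the remaining probability. A $\mathrm{Poisson}(C_0/h)$ number of arms then gives independent $\mathrm{Poisson}(\beta_\pi)$ counts for all probes of level $l$.

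A fixed supply of $\lceil2C_0n_l/h\rceil$ arms permits $n_l$ repetitions, except with probability $e^{-cn_l}$. These probabilities sum to at most $\eta$ when the constant in $n_l$ is large. The total number of pulls is at most
$$C\sum_{l\le J}8^ln_l\le C(T+8^J\log T).$$
This is $O(T)$, since $8^J\asymp T^{3/(2s)}$ and $s>3/2$. ∎

### B.5 Proof of Lemma 4

Let $h=2^{-l}$. A *trial* draws $(y,\sigma)$ from the law of $(\Upsilon,\varsigma)$ and takes a new arm. For $i=0,\dots,l$, put $n_i=8\cdot4^i$ and $\rho_i=2^{i-l}\rho$, where $\rho$ solves $\sum_i\rho_in_i=\sigma^{-2}$. Since $\sigma\in[h/2,h]$, we have $\rho\in[7/64,1/2]$.

In stage $i$, take $n_i$ new pulls with average $\bar Y_i$. Keep the arm with probability
$$\exp\Big(-\frac{\rho_in_i(\bar Y_i-y)^2}{2(1-\rho_i)}\Big).$$
By a Gaussian integral, an arm with mean $x$ passes this stage with probability
$$\sqrt{1-\rho_i}\,\exp\big(-\rho_in_i(x-y)^2/2\big).\tag{8}$$
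The stages are independent given $x$. A new arm therefore passes all of them with probability $\kappa\sqrt{2\pi}\,\sigma f_\sigma(y)$, where
$$\kappa=\prod_i\sqrt{1-\rho_i}\ge\prod_{i\ge1}\sqrt{1-2^{-i}}>1/2.$$
The known factor $\kappa\sqrt{2\pi}\,\sigma$ is at least $h/2$. After one more independent thinning, the trial succeeds with probability $hf_\sigma(y)/2$. Averaged over $(y,\sigma)$, this is $h\beta_\pi/2$.

Integrating (8) for stage $i-1$ against $f\le L$ shows that stage $i\ge1$ is reached with probability at most $C2^{(l-i)/2-i}$. A trial thus uses at most
$$8+C\sum_{i=1}^l4^i2^{(l-i)/2-i}\le C2^l$$
pulls in expectation. Run a $\mathrm{Poisson}(2/h)$ number of trials and count the successes. ∎

### B.6 Proof of Proposition 2

Algorithm 1 reproduces the coarsened algorithm exactly. Let $t_\pi$ be the total duration requested from $\pi$, so that $\sum t_\pi\le CT$ on every run. By Lemmas 3 and 4 and Wald's identity, extending a level-$l$ path by $t$ has conditional expected cost at most $C(t+2^l\sqrt t)$.

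The path lengths double. On every run, these conditional costs therefore sum to at most
$$C\sum_\pi\big(t_\pi+2^{l(\pi)}\sqrt{t_\pi}+2^{l(\pi)}\big)\le C\big(T+\sqrt{T8^J}+4^J\big).$$
Here we used Cauchy–Schwarz and $\sum_\pi4^{l(\pi)}\le C8^J$. By (5), $4^J\le CT$ and $\sqrt{T8^J}\asymp T^{1/2+3/(4s)}=T^{(5+2\alpha)/(4+4\alpha)}$. ∎

## C Proofs in Section 4

### C.1 Proof of Lemma 5

Write $\psi=\psi_{\mathbf y}$ and $\lambda=\lambda(\mathbf y)\ge1$. Let $x_0$ be the point of $[0,1]$ closest to $\bar y$. With $d=|\bar y-x_0|$ and $u=|x-x_0|$,
$$\psi(x)=\psi(x_0)e^{-mdu-mu^2/2}.$$
The set $\{u\le1/\lambda\}\cap[0,1]$ has length at least $1/\lambda$, and $mdu+mu^2/2\le1$ on it. So $\psi(x_0)\le e\lambda$. Since $mu^2/2\ge\sqrt m\,u-1/2$, we get $\psi(x)\le e^{3/2}\lambda e^{-\lambda u}$. Also,
$$|\psi''(x)|=\psi(x)\,|m^2(d+u)^2-m|\le2\lambda^2(1+\lambda u)^2\psi(x).$$
Integrating proves the first claim.

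Now use (7) with $j_0=\lceil\log_2\lambda\rceil$. The grid at level $j_0$ has spacing at least $1/(2\lambda)$, so its coefficients sum to at most $C\lambda$. The absolute values of the other coefficients sum to at most $\sum_{j>j_0}2^{-j-1}\int|\psi''|\le C\lambda$. ∎

### C.2 Proof of Lemma 6

We use a potential at doubling times; Nguyen (2026, Lemma 2) uses a related device. For a buffer of length $m$ from an arm with mean $X$, put $S=\sum_i(y_i-X)$ and $\Pi=S^4/m$. An empty buffer has $\Pi=0$. Since $X\in[0,1]$, we have $\lambda^2\le2(m+S^2)$.

Condition on the past and on all arm means. An extension to length $m'=2m$ gives $S'=S+\mathcal N(0,m)$, so
$$\mathbb E[\Pi'-\Pi+S'^2]=-\frac{S^4}{2m}+4S^2+\frac{5m}2\le\frac{21m}2\le6m'.$$
For the first extension, the left side is $4\le6m'$.

There are at most $T$ extensions, each decided by the past, and their values of $m'$ sum to at most $4T$. The potentials telescope to a nonnegative quantity. Hence $\mathbb E\sum S'^2\le24T$, and the lemma follows. ∎

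### C.3 Proof of Proposition 3

By (2) and Lemma 5, a $\mathcal N(r_F(\mathbf y),1)$ variable costs at most $C\lambda(\mathbf y)^2$. We refer to this as one *call*. Its sign is a $\Phi(r_F(\mathbf y))$-coin, where $\Phi$ is the normal distribution function. Apply Lemma 7 with $G=\Phi^{-1}/(2L)$ on $[\Phi(1/L),\Phi(L)]$. This gives an $r_F(\mathbf y)/(2L)$-coin from a light number of calls.

*Online.* To extend a buffer $\mathbf y$, propose $\mathbf y'$ from $P_0(\cdot\mid\mathbf y)$ and accept it with probability $r_F(\mathbf y')/(2L)$. Repeat until acceptance. Each proposal is accepted with probability $r_F(\mathbf y)/(2L)\ge1/(2L^2)$, where $r_F=1$ for the empty buffer.

The accepted extension has density $r_F(\mathbf y')/r_F(\mathbf y)$ with respect to $P_0(\cdot\mid\mathbf y)$. By (6), this is its true conditional law. Arms are independent, so the simulation is exact. The expected cost of the extension is at most
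$$C\,\mathbb E_0[\lambda(\mathbf y')^2\mid\mathbf y]\le CL^2\,\mathbb E_F[\lambda(\mathbf y')^2\mid\mathbf y].$$
Lemma 6 bounds the total by $CT$.

*Offline.* Generate all $m$ rewards of each arm at once by the same rejection step. We show that the requests are spread almost evenly over each level.

A call spends duration at most $C\lambda|c_v|$ on the bin $v=(j,k)$. We claim that
$$\mathbb E_0[\lambda|c_v|]\le Cm^{3/2}4^{-j}\,\mathbf 1\{2^j\ge\sqrt m\}.\tag{9}$$
If $2^j<\sqrt m$, then $j<j_0$ and $c_v=0$. In general, the cases $j=j_0$ and $j>j_0$ of (7) give
$$\lambda|c_v|\le4^{1-j}\lambda^3\psi_{\mathbf y}(x_v)+2^{-j-1}\int_0^1\Lambda_v\,\lambda|\psi_{\mathbf y}''| .$$
Bayes' formula gives $\mathbb E_0[\psi_{\mathbf y}(x)H(\mathbf y)]=\mathbb E[H(\mathbf y)\mid X=x]$ for $H\ge0$. Given $X=x$, the variable $Z=\sqrt m(\bar y-x)$ is standard normal. Moreover, $\lambda\le\sqrt m(1+|Z|)$ and $|\psi_{\mathbf y}''(x)|=m|Z^2-1|\psi_{\mathbf y}(x)$. These facts prove (9).

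Sum (9) over the arms. The expected duration on each bin of level $j$ is at most
$$\bar t_j=C4^{-j}\sum_im_i^{3/2}\mathbf 1\{2^j\ge\sqrt{m_i}\},\qquad\text{where }\sum_j2^j\bar t_j\le C\sum_im_i\le CT .$$

Still in the exact simulation, define the *load* of a bin of level at most $J$ as the duration that coarsening would assign to it. By Lemma 2, the expected loads are bounded by numbers $\bar t'_j$ with $\sum_{j\le J}2^j\bar t'_j\le CT$.

One call has total duration at most $C4^{j_0}$, all on levels at least $j_0$. It therefore adds at most $C4^J$ to any load, whether or not $j_0\le J$. There are at most $T$ arms, so with probability at least $1-\eta$ each uses at most $C\log T$ calls.

The arms contribute independently. Truncate their contributions at $C4^J\log T$, then apply Bernstein's inequality and a union bound. With probability at least $1-2\eta$, every bin of level $j\le J$ has load at most
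$$t_j=2\bar t'_j+C4^J\log^2T .$$
The offline design $(t_j)$ costs at most $C(T+8^J\log^2T)=O(T)$.

Observe this design, fill in Brownian bridges, and run the coarsened simulation on the paths. Abort if a path runs out or if the cost before coarsening exceeds $CT/\eta$. The same abort rule affects the exact simulation with probability at most $3\eta$, and coarsening adds an error of at most $\eta$. ∎

### C.4 Three estimators in the histogram bandit

*The whole distribution function.* Let $h=2^{-n}$ with $n\ge1$. By (1), each $\bar F_{nk}$ equals $\theta_{00}$ plus one term $\pm\theta_{jk'}/2$ from each level $j=1,\dots,n$. Use the offline design $t_j=cT2^{-j}2^{(j-n)/2}$ for $j\le n$. It costs at most $T$ and estimates each $\bar F_{nk}$ with Gaussian error of variance at most $C/(Th)$.

Place these estimates at the cell midpoints and interpolate linearly, extending the outer pieces to $[0,1]$. Call the result $\hat F$, and its slope $\hat f$. The scheme reproduces affine functions, and $F$ is within $Ch^s$ of an affine function on any two adjacent cells. Therefore
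$$\mathbb E(\hat F(x)-F(x))^2\le C\big(h^{2s}+1/(Th)\big)\quad\text{for all }x\in[0,1].\tag{10}$$
With $T=Ch^{-1-2s}\log(1/h)$, a union bound gives, with probability at least $1-\eta$,
$$\|\hat F-F\|_\infty\le Ch^s,\qquad\|\hat f-f\|_\infty\le Ch^\alpha.\tag{11}$$

*A Newton step.* Let $\alpha>0$. Suppose that $F(x^*)=\ell(x^*)$ for some $x^*\in I$, and that $|f-\ell'|\ge1/L$ on $I$. Let $\hat x$ minimize $|\hat F-\ell|$ on $I$. Under (11), we have $|\hat x-x^*|\le Ch^s$. The mean value theorem gives $F(\hat x)-\ell(\hat x)=(f(\xi)-\ell')(\hat x-x^*)$, with $|f(\xi)-\hat f(\hat x)|\le Ch^\alpha$. For small $h$, it follows that
$$x^*=\hat x-\frac{F(\hat x)-\ell(\hat x)}{\hat f(\hat x)-\ell'}+O(h^{1+2\alpha}).\tag{12}$$

*One value of the distribution function.* Interpolate $\mathbf 1_{[0,x]}$ linearly on the grid of level $n$. This changes it only on an interval of length $2^{-n}$. In (7) with $j_0=0$, each level $1,\dots,n$ has at most one nonzero coefficient, of size $1/2$, and higher levels have none. By (2), an online learner can observe
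$$\mathcal N\big(F(x)+O(2^{-n}),\,1\big)\quad\text{at cost at most }(2+n/2)^2.\tag{13}$$

### C.5 Proof of Theorem 2

By Theorem 1, it suffices to compare $\mathsf W$ and $\mathsf R$ with the histogram bandit.

(a) Given an offline design, put $T_j=(2^j+1)t_j$. By sufficiency, $\mathsf W(4T)$ can be split into independent observations from the models $\mathsf W(4T_j)$. The $j$-th one estimates the averages $\bar F_{jk}$ with independent errors of variance $2^j/(4T_j)$. The differences (1) then have covariance at most $t_j^{-1}$ times the identity. Adding Gaussian noise shows that $\mathsf W(4T)\succeq_0\mathsf H_{\rm off}(T)$.

Conversely, by (1), the orthonormal Haar coefficients of $F$ are $\theta_{00}$ and $2^{-(j+1)/2}\theta_{jk}$ for $j\ge1$ and odd $k$. The design $t_j=2^{-j}T$, over all levels, therefore simulates $\mathsf W(T)$ exactly. Coarsen it at the level (5). The divergence is at most $C\sum_{j>J}T4^{-j-J\alpha}\le CT4^{-Js}$. Each level-$J$ bin receives additional duration at most $C2^{-J}T$, so the total cost is $O(T\log T)$.

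(b) We may take $\alpha=1/2$. Choose a dyadic $h$ with $h^4\asymp1/T$, with a small enough constant. Obtain (11) at cost $O(T\log T)$.

Given a query $u$, form $\hat x$ for $\ell\equiv u$ and $I=[0,1]$. Use (13) with $2^{-n}=h^2$, rescaling the durations, to get a Gaussian variable $V$ with mean $F(\hat x)+O(h^2)$ and variance $\hat f(\hat x)^2$. Under (11) we have $\hat f\ge1/(2L)$, so this costs $O(\log^2T)$. Abort if that lower bound fails.

Answer the query with $\hat x-(V-u)/\hat f(\hat x)$. By (12), the answer is Gaussian with variance one and mean $F^{-1}(u)+O(h^2)$. Over $T$ adaptive queries, the divergence is at most $CTh^4\le\eta^2$.

For sharpness, note that $\mathsf R(T)$ estimates the median to accuracy $O(T^{-1/2})$ by querying $u=1/2$. By Appendix E.2, that accuracy requires $\Omega(T\log^2T)$ pulls. ∎

## D Proof of Proposition 4

Let $\omega(x)=(1-x^2)_+^4$, $h=2^{-j}$ and $K=2^{j-1}$. Let $x_1,\dots,x_K$ be the odd multiples of $h$ in $[0,1]$. For $z\in\{\pm1\}^K$, put
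$$F_z(x)=x+c_0h^s\sum_kz_k\,\omega'\Big(\frac{x-x_k}h\Big),\qquad f_z(x)=1+c_0h^\alpha\sum_kz_k\,\omega''\Big(\frac{x-x_k}h\Big).\tag{14}$$
The perturbations occupy disjoint cells, and $\omega''$ is Lipschitz. So $F_z\in\mathcal F_\alpha$ for a small absolute constant $c_0$.

Draw $z$ uniformly. The task is to output $\hat z\in\{\pm1\}^K$ with $S=\langle\hat z,z\rangle\ge10\sqrt K$. Take $K$ to be the largest power of two with $K^{2s}\le c_1T$, for a small constant $c_1$.

*The labelled models solve the task.* The level-$j$ bin at $x_k$ has mass $h-2c_0h^sz_k$. Also, $F_z$ maps each cell onto itself. For $u_k=x_k+h/2$, the difference $F_z^{-1}(u_k)-u_k$ therefore depends only on $z_k$. It has sign $z_k$ and size at least $ch^s$.

In either model, divide the budget evenly and guess each sign separately. The guesses are independent, and
$$\mathbb E[\hat z_kz_k]\ge c\min\{1,h^s\sqrt{T/K}\}\ge20/\sqrt K$$
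when $c_1$ is small and $T$ is large. By Chebyshev's inequality, the task is solved with probability at least $0.99$. A $0.1$-simulation solves it with probability at least $0.89$.

*Each pull has a small effect.* Fix an online algorithm with $N$ pulls, and let $P_z$ be its output law. Let $z^k$ be $z$ with the $k$-th sign flipped. We claim that
$$\sum_kD_{\rm TV}(P_z,P_{z^k})\le Ch^{2+\alpha}N.\tag{15}$$
Reveal rewards in buffers, as in Section 4.1. By sequential coupling, $D_{\rm TV}(P_z,P_{z^k})$ is at most the expected sum, under $F_z$, of the total variation distances between the conditional laws of the extensions.

Write $r_z=r_{F_z}$. For nonnegative functions $p,q$, we have $\frac12\big\|p/\|p\|_1-q/\|q\|_1\big\|_1\le\|p-q\|_1/\|p\|_1$. The distance for an extension from $\mathbf y$ to $\mathbf y'$ is thus at most
$$\frac{\mathbb E_0\big[|r_z(\mathbf y')-r_{z^k}(\mathbf y')|\,\big|\,\mathbf y\big]}{r_z(\mathbf y)}\le L\,\mathbb E_{F_z}\big[|r_z(\mathbf y')-r_{z^k}(\mathbf y')|\,\big|\,\mathbf y\big].$$
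Two integrations by parts and Lemma 5 give
$$\sum_k|r_z(\mathbf y')-r_{z^k}(\mathbf y')|=2c_0h^{2+\alpha}\sum_k\Big|\int\psi''_{\mathbf y'}(x)\,\omega\Big(\frac{x-x_k}h\Big)dx\Big|\le Ch^{2+\alpha}\lambda(\mathbf y')^2 .$$
Lemma 6 now proves (15).

*Conclusion.* Let $\chi(t)$ be $t/\sqrt K$ clipped to $[-1,1]$, and put $S_k=S-\hat z_kz_k$. Given the signs other than $z_k$, the variable $\hat z_k\chi(S_k)$ is a function of the output with values in $[-1,1]$. Hence
$$\mathbb E[z_k\hat z_k\chi(S_k)]\le\mathbb E_zD_{\rm TV}(P_z,P_{z^k}).$$
Since $|\chi(S)-\chi(S_k)|\le K^{-1/2}$, summing over $k$ gives
$$\mathbb E[S\chi(S)]\le\sqrt K+Ch^{2+\alpha}N .$$
On the other hand, $S\chi(S)\ge0$ always, and $S\chi(S)\ge10\sqrt K$ with probability at least $0.89$. It follows that
$$N\ge cK^{5/2+\alpha}\asymp T^{(5+2\alpha)/(4+4\alpha)}.\qquad∎$$

## E Proof of Theorem 3

By Theorem 1, we may work in the histogram bandit. By Theorem 2(a), offline lower bounds may be proved in $\mathsf W(T)$. All upper bounds below reach error probability $0.05$ after adjusting constants, and all lower bounds hold at error probability $0.15$. We can therefore simulate with $\eta=0.05$. The lower bounds use the standard two-point, mixture and Assouad arguments (Tsybakov, 2009, Chapter 2).

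### E.1 Trimmed mean

Put
$$H(q_1,q_2)=\mathbb E\min\{q_2,\max\{q_1,X\}\}-p(q_1+q_2).$$
Its gradient is $(F(q_1)-p,\ 1-p-F(q_2))$, which is Lipschitz. At the two trimming quantiles the gradient vanishes and $H=(1-2p)g(F)$. It therefore suffices to know these quantiles to accuracy $c\sqrt\varepsilon$. By (11), this costs $O(\varepsilon^{-1-1/(2s)}\log\frac1\varepsilon)$ offline.

For any $q_1,q_2\in[0,1]$, the expansion (7) of the clipped function, with $j_0=0$, has at most two nonzero coefficients at each level $j$. Each has size at most $2^{-j}$. An independent offline design $t_j=T2^{-3j/2}$ costs $O(T)$ and estimates $H$ with variance at most $2\sum_j4^{-j}/t_j=O(1/T)$. So $T=O(\varepsilon^{-2})$ suffices.

For the lower bound, compare $F(x)=x$ with $G(x)=x+C\varepsilon\,\omega(2x-1)$. All quantiles move in the same direction, and the central ones move by order $C\varepsilon$. For large $C$, the trimmed means thus differ by more than $2\varepsilon$. By (1) and (3), the divergence is $O(T\varepsilon^2)$.

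### E.2 Quantiles and the BH threshold

Obtain (11) with $h^{1+2\alpha}\asymp\varepsilon$, with a small constant. This costs $O(\varepsilon^{-(3+2\alpha)/(1+2\alpha)}\log\frac1\varepsilon)=O(\varepsilon^{-2})$. By (12), it remains to estimate $F(\hat x)$ to accuracy $c\varepsilon$. Online, (13) does so at cost $O(\varepsilon^{-2}\log^2\frac1\varepsilon)$. Offline, an independent use of (10) does so at cost $O(\varepsilon^{-2-1/s})$.

For the online lower bound, let $x^*=g(F_0)$. Fix $i_0$ such that $x^*\pm2^{-i_0}$ are interior to $I$, and put
$$G(x)=F_0(x)+b\sum_{i=i_0}^n\omega\big(2^i(x-x^*)\big),\qquad n=\big\lfloor\tfrac13\log_2\tfrac1\varepsilon\big\rfloor,\qquad b=C\varepsilon/n .$$
The first two derivatives of $G-F_0$ are $O(b4^n)=o(1)$, and $G=F_0$ at the ends of $I$. So $G$ belongs to the class. Since $G(x^*)-\ell(x^*)=b(n-i_0+1)$, the crossing moves by more than $2\varepsilon$ when $C$ is large.

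By (1), the $i$-th term changes $\theta_{jk}$ by at most $Cb2^{-|i-j|}$. For $j\ge i$ this follows from its Lipschitz constant, and for $j<i$ from its integral. Every $\theta_v$ thus changes by $O(b)$. By (3), we need $T\ge cb^{-2}\asymp\varepsilon^{-2}\log^2\frac1\varepsilon$.

For the offline lower bound, take $G=F_0+ch^s\omega((x-x^*)/h)$, with $h^s$ a large multiple of $\varepsilon$. For small $c$ and $\varepsilon$, $G$ belongs to the class, and the crossing moves by more than $2\varepsilon$. The divergence in $\mathsf W(T)$ is $\frac T2\|G-F_0\|_2^2\asymp Th^{2s+1}$. Hence $T\ge c\varepsilon^{-2-1/s}$.

### E.3 Integrated squared density

Let $\alpha<1$. Put $w_v=\int_0^1\Lambda_v$, $\bar f_v=\theta_v/w_v$ and $E_j=\sum_kw_{jk}\bar f_{jk}^2$. The bins of one level form a partition of unity on $[0,1]$, so
$$0\le\int f^2-E_n=\sum_k\int_0^1\Lambda_{nk}(f-\bar f_{nk})^2\le C4^{-n\alpha}.$$
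Choose $n$ with $4^{-n\alpha}\asymp\varepsilon$, with a small constant. Estimating $E_0$ costs $O(\varepsilon^{-2})$.

For $j\ge1$, we have $\Lambda_{j-1,k}=\sum_{k'}\Lambda_{j-1,k}(x_{jk'})\Lambda_{jk'}$ on $[0,1]$. The weights $p_e=\Lambda_{j-1,k}(x_{jk'})w_{jk'}\le2^{-j}$ form a probability distribution on pairs $e=(k,k')$, with marginals $w_{j-1,k}$ and $w_{jk'}$. Under it, $\bar f_{j-1,k}$ is the conditional mean of $\bar f_{jk'}$ given $k$. Therefore
$$E_j-E_{j-1}=\sum_ep_ed_e^2,\qquad d_e=\bar f_{jk'}-\bar f_{j-1,k},$$
and $|d_e|\le C2^{-j\alpha}$ whenever $p_e>0$.

*Online upper bound.* Draw $e$ from $p$ and multiply two independent unbiased estimates of $d_e$, each of variance $4^{-j\alpha}$. The product is unbiased for $E_j-E_{j-1}$. Its variance is $O(V_j)$ and its cost is $O(M_j)$, where $V_j=16^{-j\alpha}$ and $M_j=4^{js}$. Use the standard multilevel allocation of $\lceil C\varepsilon^{-2}\sqrt{V_j/M_j}\sum_{i\le n}\sqrt{V_iM_i}\rceil$ copies at level $j$. The total variance is at most $c\varepsilon^2$, and the cost is at most
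$$C\varepsilon^{-2}\Big(\sum_{j\le n}2^{j(1-\alpha)}\Big)^2+C4^{ns}=O(\varepsilon^{-1-1/\alpha}).$$

*Offline upper bound.* For each $1\le j\le n$, observe all bins of levels $j-1$ and $j$ twice, for duration $2^{-j}T_j$, where $T_j=T2^{(j-n)(1-\alpha)}$. The total cost is $O(T)$. Each $d_e$ has two independent unbiased estimates $\hat d_e,\hat d'_e$, of variance at most $\nu=C8^j/T_j$.

Each pair shares a bin with $O(1)$ other pairs. The unbiased estimator $\sum_ep_e\hat d_e\hat d'_e$ therefore has variance at most
$$C2^{-j}(\nu^2+\nu4^{-j\alpha})\le C\big(2^{5j}/T_j^2+4^{j(1-\alpha)}/T_j\big).$$
The sum over $j$ is dominated by $j=n$. It is at most $c\varepsilon^2$ for $T=C2^{5n/2}/\varepsilon\asymp\varepsilon^{-1-5/(4\alpha)}$.

*Lower bounds.* In (14), we have $\int f_z^2-1\asymp h^{2\alpha}$. Choose $h^{2\alpha}\asymp\varepsilon$ so that this exceeds $2\varepsilon$. By (1), the bin masses of $F_z$ differ from those of the uniform law by $O(h^s)$. Online, (3) then gives $T\ge ch^{-2s}\asymp\varepsilon^{-1-1/\alpha}$.

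In $\mathsf W(T)$, test the uniform law against the mixture over uniform $z$. Each cell has signal energy $\zeta\asymp Th^{2s+1}$, so
$$1+\chi^2=(\cosh\zeta)^K\le e^{K\zeta^2/2}.$$
Hence $T\ge ch^{-2s-1/2}\asymp\varepsilon^{-1-5/(4\alpha)}$.

### E.4 The whole distribution

Recall that $\mathcal W_1(F,G)=\int|F-G|$. Use (10) with $h^s\asymp\varepsilon$ and $T=C\varepsilon^{-2}/h$, and return a distribution function nearly closest to $\hat F$ in $L^1$. This is an offline algorithm of cost $O(\varepsilon^{-2-1/s})$.

For the online lower bound, use (14). The perturbations have disjoint supports, so (1) gives $\sum_k|\theta_v(F_z)-\theta_v(F_{z^k})|\le Ch^s$ for every bin $v$. By (3),
$$\sum_kD_{\rm KL}(P_z\|P_{z^k})\le CTh^{2s}.$$
If $T\le cKh^{-2s}$, Pinsker's and Jensen's inequalities make the average total variation distance at most $0.1$. Every estimator of a uniform $z$ then has expected Hamming error at least $0.45K$.

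The distance $\mathcal W_1(F_z,F_{z'})$ is a fixed multiple of $h^{s+1}$ times the Hamming distance. Take $h^s$ to be a large multiple of $\varepsilon$. Rounding an $\varepsilon$-accurate estimate to the nearest $F_z$ then gives Hamming error at most $0.1K$. An algorithm with error probability $0.15$ would thus have expected Hamming error at most $0.25K$, a contradiction. Hence $T\ge ch^{-2s-1}\asymp\varepsilon^{-2-1/s}$. ∎
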